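# On the complexity of Hölder fields clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the computing time needed to cluster a random field on $[0,1]^s$ whose increments satisfy $\mathbb E|X(t)-X(u)|^2\le L|t-u|^h$. Our first result is a procedure that finds $k$ centers with excess distortion at most $\varepsilon$ in time $\exp\big(O(k(\ln k/\varepsilon)^{s/(s+h)})\big)$. Our second result states that, under the randomized gap exponential time hypothesis, this exponent is optimal up to a constant factor. This holds for every fixed $k\ge2$, and also when $k$ grows polynomially with $1/\varepsilon$. Hence, with $n$ observations and $k$ fixed, the classical rate $1/\sqrt n$ costs time $\exp(\Theta(n^{s/(2s+2h)}))$, and the best rate achievable in polynomial time is $(\ln n)^{-1-h/s}$.

*Index Terms* — Clustering, $k$-means, Random fields, Computational lower bounds, Minimax rates, Random projections.

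## 1 Introduction

The $k$-means method summarizes a distribution by $k$ centers, chosen to minimize the mean squared distance from an observation to its nearest center. It is routinely applied to curves and images. We refer to Graf and Luschgy (2000) for the general theory, and to Zhang and Parnell (2022) for functional data.

From a statistical point of view, infinite dimension is harmless. Biau et al (2008) proved that, for bounded data in a Hilbert space, a minimizer of the empirical distortion has excess distortion $O(k/\sqrt n)$. Klochkov et al (2021), among others, have since improved the moment assumptions and the dependence on $k$. The difficulty lies in computing the centers. Cadre and Paris (2012) observed that most random fields met in practice are Hölder in quadratic mean, and set out to use this property to make the computation feasible. They proved that the rate $1/\sqrt n$ survives when the fields are restricted to a grid of $n^{s/h}$ points. There remains a nonconvex minimization in dimension $kn^{s/h}$, whose cost they did not analyze.

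In this paper, we ask how much computation the Hölder property really saves, over all possible algorithms. We show that the logarithm of the time needed to reach an excess distortion $\varepsilon$ has the exact order
$$\Psi(k,\varepsilon)=k\Big(\frac{\ln k}{\varepsilon}\Big)^{s/(s+h)} .$$
The upper bound (Theorem 2.1) is unconditional. The lower bound (Theorem 3.1) relies on a standard complexity hypothesis, and covers values of $k$ up to any fixed power of $1/\varepsilon$. In particular, requiring polynomial time changes the rate from $1/\sqrt n$ to an explicit power of $1/\ln n$ (Corollary 3.1). Gaps between statistical and computational rates are known in sparse estimation (Berthet and Rigollet, 2013, Zhang et al, 2014), where the rates achievable in polynomial time remain polynomial in $n$.

The closest computational results concern arbitrary Euclidean data. There, a relative error $\varepsilon$ can be reached in time exponential in $k/\varepsilon$, up to logarithms (Feldman et al, 2007). Cohen-Addad et al (2026) and Karthik and Minzer (2026) recently showed, under other complexity hypotheses, that this exponent is nearly optimal. Their lower bounds do not address regular data. For Hölder fields, a truncation to principal components (Cohen et al, 2015) followed by a grid search gives the exponent $k(k/\varepsilon)^{s/(s+h)}$ up to logarithms, which is too large by a power of $k$. We know of no earlier lower bound for this class.

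Several of our tools are borrowed. The procedure combines the guessing of labels on a small subsample (Inaba et al, 1994), sampling proportional to squared norms (Frieze et al, 2004), and the covering of ellipsoids (Kolmogorov and Tikhomirov, 1959). Encoding graphs by incidence vectors is classical in hardness proofs for $k$-means (Aloise et al, 2009, Awasthi et al, 2015), and grouping Boolean variables into blocks is a standard device. The specific obstacle here is that a Hölder field has little variance outside a few directions, so that hard instances must have very low dimension. To preserve a gap $1/m$, the general reduction of Makarychev et al (2019) uses at least of the order of $m^2\ln k$ dimensions. We build instances for which $O(m\ln k)$ dimensions suffice.

Section 2 presents the procedure and Section 3 its optimality. Proofs are in Section 4, and three auxiliary inequalities are established in the Appendix.

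## 2 Clustering in limited time

### 2.1 Setting

Let $\mathscr H=\mathbb L_2([0,1]^s)$, with norm $\|.\|$. Fix $h\in(0,2]$ and $L>0$, both rational for convenience, and put
$$\alpha=h/s\in(0,2].$$
We denote by $\mathscr P$ the class of distributions $\mu$ of measurable and separable random fields $X$ such that
$$\mathbb E|X(t)-X(u)|^2\le L|t-u|^h\quad\forall t,u\in[0,1]^s,\qquad\text{and}\qquad \mathbb E\,e^{\|X\|_\infty}\le e.\tag{2.1}$$
Any field satisfying the assumptions of Theorem 3.1 in Cadre and Paris (2012) satisfies (2.1) after rescaling. For $k\ge2$ and $\mathbf c\in\mathscr H^k$, the distortion and its optimal value are
$$W_k(\mathbf c,\mu)=\mathbb E\min_{j\le k}\|X-c_j\|^2,\qquad W_k^\star(\mu)=\inf_{\mathbf c\in\mathscr H^k}W_k(\mathbf c,\mu).$$

A *procedure* is a randomized Turing machine with access to independent copies $X_1,X_2,\dots$ of $X$. It may ask for the value of any $X_i$ at any dyadic point, truncated to a chosen number of binary digits. Each digit written or read costs one step. It returns $k$ step functions $\hat{\mathbf c}=(\hat c_1,\dots,\hat c_k)$ on a regular dyadic grid, by listing their rational values. Its *time* is its maximal number of steps. It has *accuracy* $\varepsilon$ on a class if, for every $\mu$ in the class,
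$$\mathbb P\big(W_k(\hat{\mathbf c},\mu)-W_k^\star(\mu)\le\varepsilon\big)\ge3/4 .$$

### 2.2 A sampling and rounding scheme

The procedure has three integer parameters: a sample size $n\ge k^2$, an effort level $m\ge1$, and a discretization level $d$, which is a power of $2^s$. We put $M=m\lceil\log_2k\rceil$ and require $d\ge M$.

Divide $[0,1]^s$ into $d$ equal cubes. Let $Y_i$ be the step function equal, on each cube, to the value of $X_i$ at the lower corner, rounded towards zero to a multiple of $1/d$. Let $\nu_n$ be the empirical measure of $Y_1,\dots,Y_n$.

Let $\psi_1,\dots,\psi_d$ be the Walsh basis of these step functions. It is orthonormal and $\pm1$-valued. We order it so that, for each $r$, its first $2^{sr}$ elements span the step functions on dyadic cubes of side $2^{-r}$. Define
$$\rho_l=\min(1,l/M)^3,\qquad \|y\|_*^2=\sum_{l=1}^d\rho_l\langle y,\psi_l\rangle^2,\qquad \tau=\frac1n\sum_{i=1}^n\|Y_i\|_*^2 .$$
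If $\tau=0$, or if a value being read exceeds $n+5$ in modulus, the procedure returns $(0,\dots,0)$. Otherwise it proceeds as follows.

1. Draw $km$ independent indices $I_1,\dots,I_{km}$, with $\mathbb P(I_r=i)=\pi_i=\|Y_i\|_*^2/(n\tau)$.

2. For all labels $\ell_1,\dots,\ell_{km}\in\{1,\dots,k\}$ and all positive integers $n_1,\dots,n_k$ with sum $n$, compute
$$\tilde c_j=\frac1{km\,n_j}\sum_{r:\,\ell_r=j}\frac{Y_{I_r}}{\pi_{I_r}},\qquad j=1,\dots,k.$$
Let $\xi_j$ be the largest element of $2^{\mathbb Z}$ such that $(n_j/n)\,\xi_j^2\le\tau/(kmM)$.

3. For each choice in Step 2 and each $z$ in
$$\mathscr Z=\Big\{z\in\mathbb Z^{k\times M}:\ \sum_{j,l}\rho_lz_{jl}^2\le80kM\Big\},$$
form the candidate with centers $c_j=\tilde c_j+\xi_j\sum_{l\le M}z_{jl}\psi_l$.

4. Among these candidates and $(0,\dots,0)$, return one that minimizes $W_k(.,\nu_n)$.

The subsample estimates the high frequencies of the centers accurately enough. The low frequencies are only roughly located, and Step 3 corrects them.

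### 2.3 Result

**Theorem 2.1.** *There exists $C>0$, depending only on $s,h$ and $L$, such that the above procedure runs in time $(nd)^Cn^kk^{Ckm}$ and has accuracy*
$$C\Big(\frac k{\sqrt n}+\frac1{d^{\alpha/2}}+\frac1{m(m\ln k)^\alpha}\Big)$$
*on $\mathscr P$. Consequently, for all $k\ge2$ and $0<\varepsilon\le\min(1,(\ln k)^{-\alpha})$, accuracy $\varepsilon$ is reached on $\mathscr P$ with $O(k^2/\varepsilon^2)$ observations, in time $\exp(C\Psi(k,\varepsilon))$.*

Once $n$, $d$ and $m$ are chosen, the procedure uses neither $h$ nor $L$. It thus adapts to the regularity of the field.

## 3 Optimality of the computing time

### 3.1 Complexity assumption

We use the randomized form of the gap exponential time hypothesis of Dinur (2016) and Manurangsi and Raghavendra (2017).

**Gap-ETH.** *There exists $\delta_0>0$ such that no randomized algorithm running in time $O(2^{\delta_0N})$ distinguishes, with probability $2/3$, satisfiable 3-CNF formulas with $N$ clauses from those in which at most $(1-\delta_0)N$ clauses can be satisfied simultaneously.*

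Consider the following problem, called *Gap-Cut*, with parameters $D\ge2$ and $\delta\in(0,1)$. An instance consists of an integer $\kappa$ and a loopless multigraph with $N$ edges, whose degrees lie between $1$ and $D$. It is *positive* if some cut has at least $\kappa$ edges, and *negative* if every cut has at most $\kappa-\delta N$ edges. The task is to distinguish the two cases.

The gap-preserving reductions of Papadimitriou and Yannakakis (1991), from 3-SAT to maximum cut in bounded degree, have linear size. Hence Gap-ETH implies that, for some $D$, some rational $\delta$ and some $\delta_1>0$,
$$\text{no randomized algorithm solves Gap-Cut with probability }2/3\text{ in time }O(2^{\delta_1N}).\tag{3.1}$$
Without any hypothesis, the same reductions and the PCP theorem (Arora et al, 1998) show that Gap-Cut is NP-hard for suitable $D$ and $\delta$.

### 3.2 Result

The lower bound already holds for very simple fields. Let $\mathscr P_0\subset\mathscr P$ consist of the finitely supported distributions whose atoms $x$ satisfy
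$$x(0)=0,\qquad\|x\|_\infty\le1,\qquad|x(t)-x(u)|^2\le L|t-u|^h\quad\forall t,u .$$

**Theorem 3.1.** *Assume Gap-ETH and let $a\ge1$. There exists $c>0$, depending only on $a,s,h,L$ and $\delta_0$, with the following property. Let $\varepsilon_i=2^{-i}$, and let $(k_i)$ be any sequence of integers, computable in time polynomial in $i$, such that $k_i\ge2$ and $k_{i+1}\le2^ak_i$. Then there is no procedure which, given any sufficiently large $i$, returns $k_i$ centers with accuracy $\varepsilon_i$ on $\mathscr P_0$ in time*
$$\exp\big(c\,\Psi(k_i,\varepsilon_i)\big).$$

Constant sequences are allowed, and so are sequences growing like a power of $1/\varepsilon_i$. The two theorems therefore match in $\varepsilon$ and in $k$, including the power of $\ln k$.

We now fix $k$ and express these results in terms of the sample size. We say that a procedure has *rate* $r_n$ if, given any sufficiently large $n$, it uses only $X_1,\dots,X_n$ and has accuracy $r_n$ on $\mathscr P$.

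**Corollary 3.1.** *Fix $k\ge2$.*

*(i) The rate $O(1/\sqrt n)$ is achieved in time $\exp(O(n^{s/(2s+2h)}))$. Under Gap-ETH, it cannot be achieved in time $\exp(o(n^{s/(2s+2h)}))$.*

*(ii) The rate $O((\ln n)^{-1-h/s})$ is achieved in polynomial time. Under Gap-ETH, no rate $o((\ln n)^{-1-h/s})$ is achieved in polynomial time.*

*(iii) Unless $\mathrm{NP}\subset\mathrm{BPP}$, no rate $O(n^{-\gamma})$ with $\gamma>0$ is achieved in polynomial time.*

The lower bounds apply to every choice of evaluation points, adaptive or not, and to every numerical method. They are worst-case statements over the class, and a given model may be easier. For instance, the optimal centers of a centered Gaussian field lie in the span of $k-1$ leading eigenfunctions (Luschgy and Pagès, 2002). We leave open the exact complexity when $k$ grows faster than every power of $1/\varepsilon$.

**Examples:**

1. *Regularity of diffusion processes.* Let $s=h=1$. The optimal time is $\exp(\Theta(k\sqrt{\ln k/\varepsilon}))$, so that the factor $1/\varepsilon$ of general Euclidean data is replaced by its square root. The rate $1/\sqrt n$ costs $\exp(\Theta(n^{1/4}))$, and the best rate in polynomial time is $(\ln n)^{-2}$.

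2. *Regularity of fractional Brownian fields.* Here $h$ is twice the Hurst index. For images with Brownian regularity, that is $s=2$ and $h=1$, the rate $1/\sqrt n$ costs $\exp(\Theta(n^{1/3}))$, and the best rate in polynomial time is $(\ln n)^{-3/2}$.

## 4 Proofs

The letter $C$ denotes constants that may change from line to line and never depend on $k,n,m,d$ or $\varepsilon$. We write $|.|$ and $|.|_1$ for the Euclidean and $\ell_1$ norms.

### 4.1 Proof of Theorem 2.1

**Lemma 4.1.** *Given $Y_1,\dots,Y_n$ with $\tau>0$, with probability at least $0.95$ one of the candidates satisfies*
$$W_k(\mathbf c,\nu_n)\le W_k^\star(\nu_n)+21\tau/m .$$

PROOF. Let $S_1,\dots,S_k$ be an optimal partition of $\{1,\dots,n\}$. Splitting a part does not increase the distortion, so we may assume that all parts are nonempty. Let $n_j$ be the size of $S_j$ and $c_j^\star$ the mean of $(Y_i)_{i\in S_j}$. By the bias-variance decomposition, for every $\mathbf c$,
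$$W_k(\mathbf c,\nu_n)\le W_k^\star(\nu_n)+\sum_j\frac{n_j}n\|c_j-c_j^\star\|^2.\tag{4.1}$$

In Step 2, consider these sizes and the labels defined by $I_r\in S_{\ell_r}$. Then $\tilde c_j$ is an average of $km$ independent variables with mean $c_j^\star$, and
$$\mathbb E\|\tilde c_j-c_j^\star\|_*^2\le\frac1{km\,n_j^2}\sum_{i\in S_j,\ \pi_i>0}\frac{\|Y_i\|_*^2}{\pi_i}\le\frac{n\tau}{km\,n_j}.$$
By the Markov Inequality, with probability at least $0.95$,
$$\sum_j\frac{n_j}n\|\tilde c_j-c_j^\star\|_*^2\le\frac{20\tau}m .\tag{4.2}$$

Assume (4.2), and let $z_{jl}$ be $\langle c_j^\star-\tilde c_j,\psi_l\rangle/\xi_j$ rounded towards zero. Since $\xi_j^{-2}\le(n_j/n)\,4kmM/\tau$, we have $z\in\mathscr Z$. For the corresponding candidate, each of the first $M$ coefficients of $c_j-c_j^\star$ is at most $\xi_j$ in modulus. The other coefficients are those of $\tilde c_j-c_j^\star$, and they have weight $\rho_l=1$. Hence
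$$\sum_j\frac{n_j}n\|c_j-c_j^\star\|^2\le\sum_j\frac{n_j}n\Big(M\xi_j^2+\|\tilde c_j-c_j^\star\|_*^2\Big)\le\frac{21\tau}m,$$
and we conclude with (4.1). □

PROOF OF THEOREM 2.1. It is proved in the Appendix that
$$\#\mathscr Z\le e^{83kM}.\tag{4.3}$$
The set $\mathscr Z$ is listed by a depth-first search without dead ends, since an admissible prefix can be completed with zeros. Step 2 involves at most $k^{km}n^k$ choices. All computations bear on rational numbers of polynomial length, which gives the time bound. Step 1 is carried out with fair coins, up to an error $0.01$ in total variation. By (2.1), the probability of reading a value above $n+5$ is at most $ne^{-n-4}<0.01$.

Let $Y=Y_1$, $X=X_1$, and let $\nu$ be the law of $Y$. By (2.1),
$$\mathbb Ee^{\|Y\|}\le e,\qquad\mathbb E\|Y\|^2\le6,\qquad\mathbb E\|X-Y\|^2\le Cd^{-\alpha}.\tag{4.4}$$
Likewise, the step function that interpolates $X$ at the lower corners of the dyadic cubes of side $2^{-r}$ is at mean squared distance at most $C2^{-hr}$ from $X$. By the ordering of the basis, $T_l=\mathbb E\sum_{l'\ge l}\langle Y,\psi_{l'}\rangle^2$ thus satisfies $T_l\le Cl^{-\alpha}$. Summing by parts, with $\rho_0=0$, and using $\alpha\le2$, we get
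$$\mathbb E\tau=\sum_{l=1}^M(\rho_l-\rho_{l-1})T_l\le\frac C{M^3}\sum_{l=1}^Ml^{2-\alpha}\le CM^{-\alpha}.$$

Let $\mathscr C=\{\mathbf c\in\mathscr H^k:\min_j\|c_j\|\le22\}$. It is proved in the Appendix that
$$U=\sup_{\mathbf c\in\mathscr C}|W_k(\mathbf c,\nu_n)-W_k(\mathbf c,\nu)|\qquad\text{satisfies}\qquad\mathbb EU\le\frac{Ck}{\sqrt n}.\tag{4.5}$$
Each of the three events
$$\tau\le20\,\mathbb E\tau,\qquad U\le20\,\mathbb EU,\qquad\frac1n\sum_i\|Y_i\|^2\le120$$
has probability at least $0.95$. So, with probability at least $3/4$, they all hold and the output satisfies the inequality of Lemma 4.1. We work on this event.

By Step 4, $W_k(\hat{\mathbf c},\nu_n)\le120$. The triangle inequality in $\mathbb L_2(\nu_n)$ gives $\min_j\|\hat c_j\|\le2\sqrt{120}$, so that $\hat{\mathbf c}\in\mathscr C$. For the same reason, $W_k^\star(\nu)$ is the infimum of $W_k(.,\nu)$ over $\mathscr C$. Therefore
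$$W_k(\hat{\mathbf c},\nu)-W_k^\star(\nu)\le2U+\frac{21\tau}m\le C\Big(\frac k{\sqrt n}+\frac1{mM^\alpha}\Big).$$
In particular $W_k(\hat{\mathbf c},\nu)\le C$. By (4.4), $|W_k(\mathbf c,\mu)^{1/2}-W_k(\mathbf c,\nu)^{1/2}|\le Cd^{-\alpha/2}$ for all $\mathbf c$. Replacing $\nu$ by $\mu$ thus costs at most $Cd^{-\alpha/2}$, which proves the first statement.

For the second one, take $n$, $m$ and $d$ of respective orders
$$k^2/\varepsilon^2,\qquad\big(\varepsilon(\ln k)^\alpha\big)^{-1/(1+\alpha)},\qquad\max(M,\varepsilon^{-2/\alpha}).$$
Then $kM\le C\Psi(k,\varepsilon)$ and $\ln(nd)\le CM$, hence the theorem. □

### 4.2 Proof of Theorem 3.1

We transform a graph into an assignment problem (Lemma 4.2), and then into a weighted family of points (Lemma 4.3). We project this family to low dimension (Lemma 4.4) and read it as a Hölder field (Proposition 4.1).

A *cloud* $\lambda$ is a finite family of points of a Hilbert space, with positive weights. For a subfamily $S$, let $\lambda(S)$ be its weight and $\bar x_S$ its mean. The *gain* of a partition $\mathscr S$ of the family into at most $k$ parts is
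$$G(\mathscr S,\lambda)=\sum_{S\in\mathscr S}\lambda(S)\|\bar x_S\|^2 ,$$
and $G^\star(\lambda)$ is the largest gain. Put $\Gamma(x,c)=2\langle x,c\rangle-\|c\|^2=\|x\|^2-\|x-c\|^2$. Since the best center for a part is its mean,
$$G^\star(\lambda)=\max_{c_1,\dots,c_k}\int\max_j\Gamma(x,c_j)\,\lambda(\mathrm dx).\tag{4.6}$$
If $\lambda$ is a probability and $\mathscr S$ is a Voronoi partition associated with $\mathbf c$, the same fact gives
$$G^\star(\lambda)-G(\mathscr S,\lambda)\le W_k(\mathbf c,\lambda)-W_k^\star(\lambda).\tag{4.7}$$

A *system* is a finite set of items $v$. Each item has a weight $w_v>0$, a nonempty list $A_v\subset\{1,\dots,k\}$ and a vector $b_v\in\mathbb R^p$. We write $w\{\cdots\}$ for the total weight of a set of items. Given $K\ge2$ and $\Lambda\ge1$, the system is *$(K,\Lambda)$-regular* if all lists have at most $K$ elements and
$$\sum_vw_v\le\Lambda k,\qquad\sum_vw_v\langle b_v,y\rangle^2\le\Lambda|y|^2\quad\forall y\in\mathbb R^p,\tag{4.8}$$
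$$w\{v:j\in A_v\}\le\Lambda K,\qquad w\{v:i,j\in A_v\}\le\Lambda K^{-8}\qquad\forall i\ne j.\tag{4.9}$$
An *assignment* $\phi$ gives to some of the items a value $\phi(v)\in A_v$. It is *total* if every item receives a value. We put
$$Q(\phi)=\sum_{j=1}^k\Big|\sum_{v:\,\phi(v)=j}w_vb_v\Big|^2,\qquad Z(\phi)=\sum_{j=1}^kw\{v:\phi(v)=j\}^2,$$
and $Q^\star=\max_\phi Q(\phi)$, the maximum being over all assignments.

**Lemma 4.2.** *There exist $\Lambda\ge8$ and $c_0\in(0,1)$, depending only on $D$ and $\delta$, and for each $a\ge1$ there exist $c_1,m_0>0$, with the following property. Let $m\ge m_0$ be a power of $4$, and let $2\le k\le m^a$. From an instance of Gap-Cut with at most $c_1km\ln k$ edges, one can build in randomized time polynomial in $km$ a number $Q_0$, an integer $K\le\sqrt m$, and a system with rational data such that $\#A_v\le K$ and $|b_v|_1\le D\sqrt m$. With probability at least $0.97$, the system is $(K,\Lambda)$-regular and:*

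*(i) if the instance is positive, some total assignment has $Q(\phi)\ge Q_0$ and $Z(\phi)\le\Lambda k$;*

*(ii) if the instance is negative, $Q^\star\le Q_0-c_0k$.*

PROOF. Fix an integer $k_0\ge2^{10}$ such that $400k_0^{-4/5}\le\delta/4$, and put
$$\beta=\frac\delta{16D},\qquad c_0=\frac{\beta\delta}2,\qquad\Lambda=2^9k_0+2D .$$
Let $q=1$ if $k<k_0$, and $q=\lfloor\frac1{10}\log_2\min(k,m)\rfloor$ otherwise. Let $K=2^q$. For $m_0$ large and $c_1$ small, we have $q\ge\max(1,c_1\ln k)$. Replacing the graph by disjoint copies of itself, and multiplying $\kappa$ accordingly, we may assume that
$$kmq/2\le N\le kmq .$$

*The case $k<k_0$.* The items are the vertices. Each has weight $1/m$ and list $\{1,2\}$. Its vector is $\sqrt m$ times its signed incidence vector, for an arbitrary orientation of the edges. The total weight is at most $2k$, and $\sum_vw_v\langle b_v,y\rangle^2\le2D|y|^2$. Hence the system is regular, and $Z\le4k^2\le\Lambda k$.

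For $j=1,2$, the $j$-th term of $Q(\phi)$ is $1/m$ times the number of edges leaving $\phi^{-1}(j)$. So $Q^\star$ is $2/m$ times the maximum cut, and it is attained by a total assignment. We take $Q_0=2\kappa/m$. Since $2\delta N/m\ge\delta k$, both (i) and (ii) hold.

*The case $k\ge k_0$: construction.* Color the vertices properly with $D+1$ colors, and cut each color class into blocks of $q$ vertices, the last one possibly smaller. The number of blocks is $p\le2N/q+D+1\le3km$. Each edge joins two different blocks, and each block meets at most $Dq$ edges.

Order the vertices of each block, so that a word $\sigma\in\{0,1\}^q$ gives a value $\sigma(x)$ to each of its vertices $x$. For each block $u$, draw independently a uniform injection $f_u:\{0,1\}^q\to\{1,\dots,k\}$. Let $(e_u)$ be the canonical basis of $\mathbb R^p$. There are two kinds of items.

- Each block $u$ is an item, with weight $1/m$ and vector $\sqrt m\,e_u$. Its list is the range of $f_u$.
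- Each edge $xx'$, with $x$ in block $u$ and $x'$ in block $u'$, gives two items $(xx',\omega)$, $\omega\in\{0,1\}$. Each has weight $\beta/(qm)$, vector $\sqrt m(e_u+e_{u'})$ and list
$$\{f_u(\sigma):\sigma(x)=\omega\}\cup\{f_{u'}(\sigma):\sigma(x')=\omega\}.$$

*Regularity.* The lists have at most $K$ elements, the total weight is at most $5k$, and $\sum_vw_v\langle b_v,y\rangle^2\le(1+4\beta D)|y|^2$. This gives (4.8).

For every item and $i\neq j$, we have $\mathbb P(j\in A_v)\le K/k$ and $\mathbb P(i,j\in A_v)\le K^2/k^2$. The two weights in (4.9) thus have means at most $5K$ and $5K^2/k\le5K^{-8}$. A greedy edge coloring of the multigraph of blocks splits the items into at most $4Dq$ classes, within each of which the lists are independent.

If $\Sigma$ is a sum of independent variables with values in $[0,1/m]$, then $\mathbb Ee^{m\Sigma}\le e^{2m\mathbb E\Sigma}$, so that $\mathbb P(\Sigma>2\mathbb E\Sigma+t/m)\le e^{-t}$. We apply this to each class and to each of the at most $k^2$ weights in (4.9), with $t=\ln(400Dqk^2)$. With probability at least $0.99$, each weight is at most twice its mean plus $4Dqt/m$. As $k\le m^a$, this last term is at most $m^{-4/5}\le K^{-8}$ for $m\ge m_0$. This gives (4.9).

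*The value of an assignment.* Let $n_{uj}$ be the number of edge items that meet the block $u$ and are assigned to $j$. Then
$$mQ(\phi)=\sum_{u,j}\Big(\mathbf 1_{\{\phi(u)=j\}}+\frac\beta qn_{uj}\Big)^2=p(\phi)+\frac{2\beta}qI(\phi)+\frac{\beta^2}{q^2}\sum_{u,j}n_{uj}^2 .\tag{4.10}$$
Here $p(\phi)$ is the number of assigned blocks, and $I(\phi)$ counts the pairs formed by an edge item and one of its two blocks that are assigned to the same value. Since $n_{uj}\le2Dq$ and $\sum_{u,j}n_{uj}\le4N$, the last term lies between $0$ and $(2\beta/q)(\delta N/4)$. We define
$$Q_0=\frac1m\Big(p+\frac{2\beta}q(N+\kappa)\Big).$$

*Proof of (i).* Fix a cut with at least $\kappa$ edges, described by words $\sigma_u$, and put $\phi(u)=f_u(\sigma_u)$. If an endpoint of $xx'$ has value $\omega$, assign $(xx',\omega)$ to the same value as the block of that endpoint. Otherwise, assign it to $f_u(\omega,\dots,\omega)$, where $u$ is the block of $x$. Every edge contributes at least $1$ to $I(\phi)$, and every cut edge at least $2$. By (4.10), $Q(\phi)\ge Q_0$.

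Each $\phi(v)$ is uniform on $\{1,\dots,k\}$, and the values of two items are independent unless the items involve a common block. The items involving a given block have total weight at most $2/m$. Hence
$$\mathbb EZ(\phi)\le\frac{(5k)^2}k+5k\cdot\frac4m\le45k,$$
and $Z(\phi)\le4500k\le\Lambda k$ with probability at least $0.99$.

*Proof of (ii).* Call an edge spoiled if the ranges of the injections of its two blocks intersect. This has probability at most $K^2/k\le k^{-4/5}$. So, with probability at least $0.99$, at most $\delta N/16$ edges are spoiled.

Let $\phi$ be any assignment. It determines a word $\sigma_u=f_u^{-1}(\phi(u))$ for each assigned block. Choosing the other words arbitrarily, we obtain a cut. If $xx'$ is not spoiled, the item $(xx',\omega)$ shares its value with at most one of its two blocks, and it can do so only if the corresponding endpoint has value $\omega$. Such an edge contributes to $I(\phi)$ at most $2$ if it is cut, and at most $1$ otherwise. A spoiled edge contributes at most $4$. For a negative instance we get $I(\phi)\le N+\kappa-3\delta N/4$, and (4.10) gives
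$$Q(\phi)\le Q_0-\frac{\beta\delta N}{qm}\le Q_0-c_0k .\qquad\square$$

The next lemma shows that unconstrained $k$-means can enforce the lists. Let $e_1,\dots,e_k$ now denote the canonical basis of $\mathbb R^k$, viewed in $\mathbb R^k\times\mathbb R^p$. Given a system and $B\ge1$, put $\eta=B^{-4}$ and
$$x_v=(\mathbf 1_{A_v},Bb_v),\qquad\lambda=\sum_{j=1}^k\delta_{e_j}+\eta\sum_vw_v\delta_{x_v},\qquad G_0=k+\eta\sum_vw_v .$$
We call the points $e_j$ the *anchors*.

**Lemma 4.3.** *If the system is $(K,\Lambda)$-regular and $B^2\ge144\Lambda$, then $Q^\star\le\Lambda^2k$ and, for every total assignment $\phi$,*
$$Q(\phi)-\frac{\Lambda Z(\phi)}{B^4}\ \le\ B^6\big(G^\star(\lambda)-G_0\big)\ \le\ Q^\star+\frac{6\Lambda^3k}{B^2}.$$

PROOF. By (4.8) and the Cauchy-Schwarz Inequality, every set $S$ of items satisfies
$$\Big|\sum_{v\in S}w_vb_v\Big|^2\le\Lambda\sum_{v\in S}w_v.\tag{4.11}$$
In particular $Q^\star\le\Lambda^2k$.

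For the lower bound, use in (4.6) the centers $c_j=e_j+(0,y_j)$, where $y_j=\eta B\sum_{\phi(v)=j}w_vb_v$. We have $\Gamma(e_j,c_j)=1-|y_j|^2$, and $\Gamma(x_v,c_j)=1+2B\langle b_v,y_j\rangle-|y_j|^2$ when $\phi(v)=j$. Thus
$$G^\star(\lambda)\ge G_0+\sum_j\big(1-\eta\,w\{v:\phi(v)=j\}\big)|y_j|^2 .$$
By (4.11), the last sum is at least $\eta^2B^2(Q(\phi)-\eta\Lambda Z(\phi))$, as required.

We turn to the upper bound. For $\gamma\in\mathbb R^k$, write $\gamma(A)=\sum_{j\in A}\gamma_j$. It is proved in the Appendix that (4.9) implies
$$\sum_vw_v\big(\gamma(A_v)^2-|\gamma|^2\big)_+\le\frac{2\Lambda}K|\gamma|^2.\tag{4.12}$$

*An arbitrary center.* For $c=(\gamma,y)$,
$$\Gamma(x_v,c)-1=\big[2\gamma(A_v)-1-|\gamma|^2\big]+\big[2B\langle b_v,y\rangle-|y|^2\big].$$
The first bracket is at most $\gamma(A_v)^2-|\gamma|^2$. It is negative if $|\gamma|^2>4K$, because $\gamma(A_v)\le\sqrt K|\gamma|$. The second bracket vanishes if $y=0$, and is at most $B^2\langle b_v,y\rangle^2/|y|^2$ otherwise. By (4.12) and (4.8),
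$$\sum_vw_v\big(\Gamma(x_v,c)-1\big)_+\le8\Lambda+\Lambda B^2\le9\Lambda B^2.\tag{4.13}$$

*A center close to an anchor.* Let $c=e_j+\Delta$, with $\Delta=(\gamma,y)$ and $|\Delta|\le1/4$. Then
$$\Gamma(x_v,c)-1=2\langle x_v-e_j,\Delta\rangle-|\Delta|^2-2\cdot\mathbf 1_{\{j\notin A_v\}}.\tag{4.14}$$
Suppose that $j\notin A_v$. Since $-2\gamma_j\le1/2$, this is at most
$$\big[2\gamma(A_v)-1\big]+\big[2B\langle b_v,y\rangle-1/2\big].$$
The second bracket is at most $2B^2\langle b_v,y\rangle^2$. If the first one is positive, then $\gamma(A_v)>1/2\ge2|\gamma|$, so that it is at most $\gamma(A_v)^2\le\frac43(\gamma(A_v)^2-|\gamma|^2)$. Using (4.12) and (4.8) again,
$$\sum_{v:\,j\notin A_v}w_v\big(\Gamma(x_v,c)-1\big)_+\le2\Lambda B^2|\Delta|^2.\tag{4.15}$$

*Conclusion.* Take $k$ centers that are optimal in (4.6). Let $J$ be the set of $j$ such that some center lies within distance $1/4$ of $e_j$. For $j\in J$, let $e_j+\Delta_j$ be a nearest center to $e_j$. These centers are distinct, and we call the remaining $k-\#J$ centers free. The anchor $e_j$ contributes $1-|\Delta_j|^2$ to (4.6) if $j\in J$, and at most $1-1/16$ otherwise.

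Let $\phi(v)$ maximize $\langle x_v-e_j,\Delta_j\rangle$ over $j\in J\cap A_v$, provided this set is nonempty and the maximum is positive. Otherwise leave $v$ unassigned. Put $u_j=\sum_{\phi(v)=j}w_v(x_v-e_j)$.

For each item $v$, the best center is either free, or close to an anchor outside $A_v$, or close to an anchor in $A_v$. Bounding these three contributions by (4.13), (4.15) and (4.14) respectively, we obtain
$$G^\star(\lambda)-G_0\le(k-\#J)\Big(9\eta\Lambda B^2-\frac1{16}\Big)+\sum_{j\in J}\Big(2\eta\langle u_j,\Delta_j\rangle-(1-2\eta\Lambda B^2)|\Delta_j|^2\Big).$$
As $\eta\Lambda B^2=\Lambda/B^2\le1/144$, the first term is nonpositive. Maximizing over the $\Delta_j$'s, the second term is at most $\eta^2(1+4\Lambda/B^2)\sum_j|u_j|^2$. Finally, by (4.8) and (4.9),
$$\sum_j|u_j|^2=B^2Q(\phi)+\sum_{i\ne j}w\{v:\phi(v)=j,\ i\in A_v\}^2\le B^2Q^\star+\Lambda K^{-8}\cdot K\Lambda k .$$
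Therefore
$$B^6\big(G^\star(\lambda)-G_0\big)\le\Big(1+\frac{4\Lambda}{B^2}\Big)\Big(Q^\star+\frac{\Lambda^2k}{B^2}\Big),$$
and the lemma follows from $Q^\star\le\Lambda^2k$. □

We now show that a random projection perturbs the square root of the gain by a small additive amount. The error on the gain itself is then very small when the gain is small, as it will be for our clouds once they are normalized.

**Lemma 4.4.** *Let $\nu$ be a cloud of total weight $1$ in the unit ball of a Euclidean space. Let $\Pi$ be a matrix with $M$ rows of independent uniform signs, and let $\nu'$ be the image of $\nu$ under $\Pi/\sqrt M$. With probability at least $0.99$, every partition $\mathscr S$ into at most $k$ parts satisfies*
$$\Big|\sqrt{G(\mathscr S,\nu')}-\sqrt{G(\mathscr S,\nu)}\Big|\le C\sqrt{\frac{\ln k}M},$$
*where $C$ is universal.*

PROOF. We use the matrix deviation inequality of Liaw et al (2017). It states that, for a subset $T$ of the unit ball and $t\ge0$, with probability at least $1-2e^{-t^2}$,
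$$\sup_{x\in T}\Big||\Pi x|-\sqrt M|x|\Big|\le C\Big(\mathbb E\sup_{x\in T}\langle g,x\rangle+t\Big),$$
where $g$ is a standard Gaussian vector.

For an integer $r\ge1$, let $T_r=\{\bar x_S:\nu(S)\ge e^{-r}\}$. By the Jensen Inequality, for $\zeta>0$,
$$\sup_{x\in T_r}e^{\zeta\langle g,x\rangle}\le e^r\int e^{\zeta\langle g,x\rangle}\nu(\mathrm dx).$$
Taking expectations with $\zeta=\sqrt{2r}$ gives $\mathbb E\sup_{T_r}\langle g,x\rangle\le\sqrt{2r}$. We apply the deviation inequality to each $T_r$, with $t^2=r+5$. Outside an event of probability at most $\sum_r2e^{-r-5}<0.01$, every nonempty $S$ satisfies
$$\Big|\frac{|\Pi\bar x_S|}{\sqrt M}-|\bar x_S|\Big|^2\le\frac CM\Big(1+\ln\frac1{\nu(S)}\Big).$$
Multiply by $\nu(S)$ and sum over $S\in\mathscr S$. The entropy of $\mathscr S$ is at most $\ln k$, and the triangle inequality gives the lemma. □

The following reduction uses no complexity hypothesis.

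**Proposition 4.1.** *Let $a\ge1$. There exist $c_2,\varepsilon_0,C>0$ and a randomized algorithm with the following property. Let $\varepsilon\le\varepsilon_0$ be a power of $2$ and $2\le k\le\varepsilon^{-a}$. Given $k$, $\varepsilon$, and a procedure that returns $k$ centers with accuracy $\varepsilon$ on $\mathscr P_0$ in time $T$, the algorithm solves any instance of Gap-Cut with at most $c_2\Psi(k,\varepsilon)$ edges, with probability at least $2/3$, in time $(T+1/\varepsilon)^C$.*

PROOF. Let $m$ be the largest power of $4$ such that
$$\varepsilon\le\frac{c_3}{m(m\ln k)^\alpha},\tag{4.16}$$
where $c_3$, which depends only on $s,h,L,D$ and $\delta$, is fixed below. Then $km\ln k$ is of order $\Psi(k,\varepsilon)$. For $\varepsilon_0$ small, $m\ge\varepsilon^{-1/4}$, so that $k\le m^{4a}$. For $c_2$ small, we may thus apply Lemma 4.2 with exponent $4a$. We assume that its conclusions hold.

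*The cloud.* Fix an integer $B$ with $B^2\ge18\Lambda^3/c_0$, and build $\lambda$. Its total weight lies in $[k,2k]$. By Lemma 4.3, $G^\star(\lambda)\le3k$. Moreover, $B^6(G^\star(\lambda)-G_0)$ is at least $Q_0-c_0k/3$ for a positive instance, and at most $Q_0-2c_0k/3$ for a negative one.

Divide all points by $2BD\sqrt m$ and normalize the weights. We obtain a probability $\nu$ whose points satisfy $|x|_1\le1$, with $G^\star(\nu)\le1/m$. For a computable number $G_1$, and a constant $c_4>0$ depending only on $D$ and $\delta$,
$$G^\star(\nu)\ge G_1+\frac{4c_4}m\ \text{ if the instance is positive},\qquad G^\star(\nu)\le G_1\ \text{ if it is negative}.\tag{4.17}$$

*The projection.* Let $M$ be the smallest power of $2^s$ above $C_1m\ln k$, and draw $\Pi$ as in Lemma 4.4. Since $G^\star(\nu)\le1/m$, a large enough constant $C_1$ ensures that, with probability at least $0.99$,
$$|G(\mathscr S,\nu')-G(\mathscr S,\nu)|\le C\sqrt{\frac{\ln k}{Mm}}+C\,\frac{\ln k}M\le\frac{c_4}m\qquad\forall\mathscr S.\tag{4.18}$$

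*The field.* Divide $[0,1]^s$ into $M$ equal cubes. Let $\chi_l$ be the product of $s$ tent functions of height $1$ that is supported on the $l$-th cube and peaks at its center. The $\chi_l$'s are orthogonal, and $\|\chi_l\|^2=3^{-s}/M$. Let $\theta$ be the largest power of $2$ such that $4s\theta^2M^\alpha\le\min(1,L)$, and put
$$F_x=\theta\sum_{l=1}^M(\Pi x)_l\,\chi_l .$$
If $|x|_1\le1$, then $|(\Pi x)_l|\le1$ for all $l$. So $F_x$ vanishes at $0$, is bounded by $\theta\le1$, and is Lipschitz with constant $2\sqrt s\,\theta M^{1/s}$. As $h\le2$,
$$|F_x(t)-F_x(u)|^2\le4s\theta^2\min\big(1,M^{2/s}|t-u|^2\big)\le L|t-u|^h .$$
Hence the image $\mu$ of $\nu$ under $x\mapsto F_x$ belongs to $\mathscr P_0$. This map is linear and $\|F_x\|^2=3^{-s}\theta^2|\Pi x|^2/M$, so that
$$G(\mathscr S,\mu)=3^{-s}\theta^2\,G(\mathscr S,\nu')\qquad\forall\mathscr S.$$
Since $\theta^2$ is of order $(m\ln k)^{-\alpha}$, we can fix $c_3$ so that (4.16) implies $\varepsilon\le3^{-s}\theta^2c_4/m$.

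*The decision.* Run the procedure on observations simulated from $\mu$. Let $\mathscr S$ be the partition of the cloud obtained by sending each $F_x$ to a nearest returned center. If the excess distortion is at most $\varepsilon$, then (4.7) gives $G(\mathscr S,\nu')\ge G^\star(\nu')-c_4/m$. By (4.18),
$$G^\star(\nu)-\frac{3c_4}m\le G(\mathscr S,\nu)\le G^\star(\nu).$$
By (4.17), the instance is then positive if and only if $G(\mathscr S,\nu)>G_1$.

All random draws can be made with fair coins, up to a total error $0.01$ in total variation. The answer is thus correct with probability at least $0.75-0.03-0.01-0.01>2/3$.

The cloud has rational data of size polynomial in $km$, hence in $1/\varepsilon$. The values of $F_x$ at dyadic points, its scalar products with the returned step functions, and $G(\mathscr S,\nu)$ are computed exactly in polynomial time. This gives the time bound. □

PROOF OF THEOREM 3.1. Suppose that such a procedure exists, and put $\Psi_i=\Psi(k_i,\varepsilon_i)$. Then $\Psi_i\to\infty$, $\Psi_{i+1}\le C\Psi_i$ and $1/\varepsilon_i\le C\Psi_i^3$. For $i$ large we also have $k_i\le\varepsilon_i^{-a-1}$, so that Proposition 4.1 applies with exponent $a+1$.

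Given an instance of Gap-Cut with $N$ edges, $N$ large, choose $i$ such that $N\le c_2\Psi_i\le CN$. By Proposition 4.1, the instance is solved in time
$$\big(e^{c\Psi_i}+1/\varepsilon_i\big)^C=O\big(e^{C'cN}\big),$$
where $C'$ depends neither on $c$ nor on the sequence $(k_i)$. For $c$ small enough, this contradicts (3.1). □

### 4.3 Proof of Corollary 3.1

For the upper bounds, apply Theorem 2.1 with $d$ of order $\max(M,n^{1/\alpha})$. Take $m=\lceil n^{1/(2+2\alpha)}\rceil$ in (i), and $m=\lceil\ln n\rceil$ in (ii).

For the lower bounds, we choose $n$ as a function of $\varepsilon$.

In (i), a suitable $n$ of order $\varepsilon^{-2}$ would give accuracy $\varepsilon$ in time $\exp(o(\varepsilon^{-1/(1+\alpha)}))$. This contradicts Theorem 3.1.

In (ii), suppose that the time is at most $n^A$, and take $\ln n\sim c'\varepsilon^{-1/(1+\alpha)}$. For $c'$ small, the time is at most $\exp(c\Psi(k,\varepsilon))$, while the accuracy is $o(\varepsilon)$. This again contradicts Theorem 3.1.

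In (iii), accuracy $\varepsilon$ would be reached in time polynomial in $1/\varepsilon$. Proposition 4.1, with $\varepsilon$ of order $N^{-1-\alpha}$, would then solve an NP-hard problem in randomized polynomial time. □

## 5 Appendix

PROOF OF (4.3). For $0<\rho\le1$, we have $\sum_{z\in\mathbb Z}e^{-\rho z^2}\le1+\sqrt{\pi/\rho}\le3/\sqrt\rho$. Therefore
$$\#\mathscr Z\le e^{80kM}\prod_{l=1}^M\Big(\frac3{\sqrt{\rho_l}}\Big)^k=e^{80kM}\,3^{kM}\Big(\frac{M^M}{M!}\Big)^{3k/2},$$
and we conclude with $M^M/M!\le e^M$. □

PROOF OF (4.5). For $c\in\mathscr H$, put
$$f_c(y)=\big((\|y\|+22)^2-\|y-c\|^2\big)_+ .$$
If $\mathbf c\in\mathscr C$, then $\min_j\|y-c_j\|^2=(\|y\|+22)^2-\max_jf_{c_j}(y)$. By (4.4), the first term contributes at most $C/\sqrt n$ to $\mathbb EU$.

For the second term, let $\mathscr F$ consist of the $f_c$'s and the null function. For a class $\mathscr G$, put $\mathscr R(\mathscr G)=\mathbb E\sup_{f\in\mathscr G}\sum_i\sigma_if(Y_i)$, where the $\sigma_i$'s are independent uniform signs. The contraction principle (Ledoux and Talagrand, 1991) states that $\mathscr R$ does not increase when each $f(Y_i)$ is composed with a $1$-Lipschitz map, which may depend on $i$ and on the data.

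As in Biau et al (2008), the identity $2\max(x,y)=x+y+|x-y|$ and an induction then show that the maxima of $k$ elements of $\mathscr F$ form a class with $\mathscr R\le k\mathscr R(\mathscr F)$. This class contains the null function, so by symmetrization the second term contributes at most $4k\mathscr R(\mathscr F)/n$.

For $r\ge1$, let $N_r$ be the number of indices $i$ with $r-1\le\|Y_i\|<r$. For these indices, $f_c(Y_i)=0$ as soon as $\|c\|\ge2r+22$. By contraction, given the data, their contribution to $\mathscr R(\mathscr F)$ is at most
$$\mathbb E_\sigma\sup_{\|c\|\le2r+22}\ \sum_{i:\ r-1\le\|Y_i\|<r}\sigma_i\big(2\langle Y_i,c\rangle-\|c\|^2\big)\le Cr^2\sqrt{N_r}.$$
By (4.4), $\mathbb EN_r\le ne^{2-r}$. Summing over $r$ gives $\mathscr R(\mathscr F)\le C\sqrt n$, hence the result. □

PROOF OF (4.12). We may assume that $|\gamma|=1$ and that $\gamma$ has nonnegative coordinates. Let $v$ be such that $\gamma(A_v)>1$, and let $j$ maximize $\gamma_j$ over $A_v$. Then $\gamma_j>1/K$, and
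$$\gamma(A_v)^2-1\le\gamma(A_v)^2-\gamma_j^2\le2K\gamma_j\,\gamma(A_v\setminus\{j\}).$$
For fixed $j$, the Cauchy-Schwarz Inequality and (4.9) give
$$\Big(\sum_{v:\,j\in A_v}w_v\,\gamma(A_v\setminus\{j\})\Big)^2\le\Lambda K\cdot K\sum_{i\ne j}\gamma_i^2\,w\{v:i,j\in A_v\}\le\Lambda^2K^{-6}.$$
Moreover, $\sum_{j:\,\gamma_j>1/K}\gamma_j\le K|\gamma|^2=K$. The left-hand side of (4.12) is therefore at most $2K\cdot K\cdot\Lambda K^{-3}=2\Lambda/K$. □
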